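# A Power Law for Rectangular Branch-and-Bound on Semialgebraic Problems, with Application to Generalized Semi-infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized semi-infinite problems with convex quadratic lower levels can be solved to accuracy $\varepsilon$ by finitely many convex problems, one for each box in a covering of the range of the nonconvex variables. We determine how the least number $N(\varepsilon)$ of these problems grows. For every feasible instance with semialgebraic data and compact domain there is a rational number $\alpha$ such that $N(\varepsilon)$ equals $\varepsilon^{-\alpha}$ up to logarithmic factors. No regularity of the optimal set is needed. The result holds for every semialgebraic, monotone, lower semicontinuous bounding procedure on boxes which is exact at points. A simple covering method attains the exponent $\alpha$. The smallest branch-and-bound tree also obeys a power law: it has $\varepsilon^{-\alpha_T+o(1)}$ leaves. For algebraic coefficients, $\alpha$ can be computed exactly and $\alpha_T$ to any precision. With $k$ lower level multipliers, $\alpha$ takes precisely the rational values in $[0,k/2]$, and there are problems with bounded $\alpha$ for which $\alpha_T$ grows linearly in $k$.

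**Key words:** Branch-and-bound algorithm, Cluster problem, Resolution of singularities, Semi-infinite optimization, Speed of convergence

## 1. Introduction

Levitin and Tichatschke (1998) studied the generalized semi-infinite problem

$$c_0(x)+m_0(x)\to\min,\qquad x\in\mathcal X,\quad c_i(x)+m_i(x)\leqslant 0\ \ (i\in I). \tag{1.1}$$

Here $\mathcal X$ and the $c_i$ are convex. The value $m_i(x)$ is the maximum of a concave quadratic function $\frac12\langle G_iz,z\rangle+\langle \ell_i+H_ix,z\rangle$ under linear constraints on $z$, indexed by $s\in S_i$, whose right-hand sides depend on $x$. Under suitable assumptions they dualized the lower level problems, bounded the multipliers, and obtained a *reduced problem* of the form

$$F_0(\omega)\to\min,\qquad \omega=(x,y,v)\in\Omega,\quad F_i(\omega)\leqslant0\ \ (i\in I), \tag{1.2}$$

$$F_i(\omega)=f_i(\omega)+\sum_{s\in S_i}y_sv_s .$$

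The set $\Omega$ and the functions $f_i$ are convex, the sets $S_i$ are disjoint, and $k=\sum_i|S_i|$ is the number of multipliers $y_s$. On $\Omega$, the pair $(y,v)$ lies in a known box $\mathcal P\subset\mathbb R^{2k}$. On any smaller box the products $y_sv_s$ can be replaced by their convex envelopes (McCormick, 1976; Al-Khayyal and Falk, 1983). Finitely many of the resulting convex *estimating problems* yield a global minimum of accuracy $\varepsilon$.

How many are needed? Levitin and Tichatschke observed that the value of their approach depends on this number, and that they knew of no result on the speed of convergence of branch-and-bound methods.

Three lines of work bear on the question. Schöbel and Scholz (2010) and Bompadre and Mitsos (2012) study how fast the error on a single shrinking box tends to zero. The literature on the cluster problem (Du and Kearfott, 1994; Wechsung et al., 2014; Kannan and Barton, 2017) estimates the number of cubes needed near a minimizer that satisfies a growth condition. Finally, for Lipschitz bounds, Hansen et al. (1991) and Bachoc et al. (2021) describe the cost of an individual instance by an integral of the reciprocal volume of the ball that can be discarded around each point.

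These results do not determine the cost of the best covering for Problem (1.2). The error of an envelope depends on a product of two widths, so boxes of many incomparable shapes can be discarded around one point. A volume integral then gives the wrong answer. Suppose, for example, that a rectangle in $[0,1]^2$ is discarded if it misses the line $\xi_1=\frac12$ or has height below $\varepsilon$. The integral of the reciprocal area of the largest discarded rectangle centred at $\xi$ is $O(\log(1/\varepsilon))$, but $1/\varepsilon$ rectangles are needed.

Our main result applies to any semialgebraic rule for discarding boxes in $\mathbb R^d$ which is monotone and open and discards all points (Assumptions A–C below). With $L=\log(1/\varepsilon)$, the least number of discarded boxes covering $\mathcal P$ satisfies

$$c\,\varepsilon^{-\alpha}L^{-d}\leqslant N(\varepsilon)\leqslant C\,\varepsilon^{-\alpha}L^{d} \tag{1.3}$$

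for small $\varepsilon$, where $\alpha$ is rational. The exponent and the constants depend on the instance. The optimal set may be singular and of any dimension, and no constraint qualification is imposed on (1.2). We also prove that the size of the smallest branch-and-bound tree, over all branching variables and branching points, has an exponent $\alpha_T$. We do not prove that $\alpha_T$ is rational. As is usual for the cluster problem, we count the bounding problems that certify a solution. The search for an incumbent and the bookkeeping are not counted.

The main idea is to cut $\mathcal P$ into $O(L^d)$ curved pieces. On each piece the available shapes are essentially constant, and one probability measure is extremal for all shapes simultaneously. Consequently, mixing shapes within a piece gains at most a logarithmic factor.

The pieces come from resolution of singularities. Its use for volume asymptotics is classical (Arnold et al., 1988), and Cluckers et al. (2019) use it to construct coverings by polylogarithmically many charts. We count cells by the method of Vitushkin and Ivanov (see Yomdin and Comte, 2004). The closest rationality theorem known to us is due to Maříková and Walsberg (2015). It concerns the Hausdorff dimension of a definable metric, where the balls around a point are nested.

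Section 2 contains the assumptions. The pieces are constructed in Section 3. In Section 4 we prove (1.3) and give a method attaining the exponent. Trees are treated in Section 5. In Section 6 we determine the values of $\alpha$ for Problem (1.2) and show that $\alpha_T$ can be much larger.

## 2. Basic notations and assumptions

A *box* is a product of $d$ compact intervals, possibly degenerate. We write
$$B(\xi,w)=\prod_j[\xi_j-w_j,\xi_j+w_j]$$
and call $w>0$ its *shape*. Products, inequalities and the maximum $\vee$ of vectors are taken coordinatewise. For $J\subset\{1,\dots,d\}$ let $w^J=\prod_{j\in J}w_j$, and let $\pi_J$ be the coordinate projection. Logarithms have base 2. The letters $c,C$ denote positive constants which depend on the instance but not on $\varepsilon$. In Sections 3–5 the initial box is scaled to $\mathcal P=[0,1]^d$.

A *test* assigns to each $\varepsilon\in(0,1]$ a family $\mathcal D_\varepsilon$ of boxes, called *discarded*.

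ASSUMPTION A. The set $\{(\varepsilon,a,b):[a,b]\in\mathcal D_\varepsilon\}$ is semialgebraic.

ASSUMPTION B. If $B'\subset B\in\mathcal D_\varepsilon$ and $\varepsilon\leqslant\varepsilon'$, then $B'\in\mathcal D_{\varepsilon'}$.

ASSUMPTION C. Every one-point box belongs to $\mathcal D_\varepsilon$, and every member of $\mathcal D_\varepsilon$ lies in the interior of another member.

Let $N(\varepsilon)$ be the least number of discarded boxes covering $\mathcal P$. A *tree* is obtained from $\mathcal P$ by repeatedly cutting a box in two along a hyperplane $\xi_j=\mathrm{const}$. Let $T(\varepsilon)$ be the least number of leaves of a tree all of whose leaves are discarded. By compactness, $N(\varepsilon)$ is finite. Cutting along all faces of an optimal covering gives

$$N(\varepsilon)\leqslant T(\varepsilon)\leqslant(2N(\varepsilon)+1)^d. \tag{2.1}$$

For Problem (1.2) we always suppose that $\Omega$ is compact, that the $f_i$ are continuous, and that a feasible point exists. Compactness holds in the reduction of Levitin and Tichatschke when $\mathcal X$ is compact. Let $\mu^*$ be the optimal value, and let $\mu(\varepsilon)$ be the optimal value under the constraints $F_i\leqslant\varepsilon$ $(i\in I)$.

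The estimating problem on $B$ arises from (1.2) by requiring $(y,v)\in B$ and replacing each $y_sv_s$ by its convex envelope on the corresponding rectangle of $B\cap\mathcal P$. Denote its optimal value by $\beta(B)$, with $\beta(B)=+\infty$ if it is infeasible.

An *$\varepsilon$-certificate* consists of a point $\hat\omega\in\Omega$ with $F_i(\hat\omega)\leqslant\varepsilon$ $(i\in I)$ and a covering of $\mathcal P$ by boxes with $\beta(B)>F_0(\hat\omega)-\varepsilon$. It proves that $F_0(\hat\omega)<\mu^*+\varepsilon$. The most favourable $\hat\omega$ has value $\mu(\varepsilon)$. Hence the least number of convex problems in an $\varepsilon$-certificate is $N(\varepsilon)$ for the test

$$\mathcal D_\varepsilon=\{B:\beta(B)>\mu(\varepsilon)-\varepsilon\},\qquad d=2k. \tag{2.2}$$

PROPOSITION 2.1. *If $\Omega$ and the $f_i$ are semialgebraic, then the test (2.2) satisfies Assumptions A–C.*

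*Proof.* Assumption A follows from the Tarski–Seidenberg theorem. Assumption B holds because envelopes do not decrease when a rectangle shrinks, and $\mu(\varepsilon)-\varepsilon$ is decreasing. On a one-point box the envelopes are exact, so $\beta\geqslant\mu^*\geqslant\mu(\varepsilon)$.

Finally, let boxes $B_l$ decrease to $B$, with $\beta(B_l)\leqslant\mu(\varepsilon)-\varepsilon$. The envelope is the maximum of two affine functions whose coefficients depend continuously on the rectangle. A limit point of the optimal solutions therefore shows that $\beta(B)\leqslant\mu(\varepsilon)-\varepsilon$. This gives Assumption C. □

More generally, let $\beta$ be a bounding procedure for any minimization problem with finite value $\mu^*$. Suppose that $\beta$ is semialgebraic and lower semicontinuous in the end points, does not decrease when the box shrinks, and is at least $\mu^*$ on one-point boxes. Then the test $\beta(B)>\mu^*-\varepsilon$ satisfies Assumptions A–C. Interval bounds and McCormick relaxations of polynomial problems are examples.

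We use the following standard facts (Bochnak et al., 1998; van den Dries, 1998).

- **(F1)** First-order formulas in semialgebraic data define semialgebraic sets. In particular, this covers infima, suprema and derivatives. From a semialgebraic family of nonempty sets, points can be chosen semialgebraically. These operations are effective for real algebraic coefficients.
- **(F2)** The members of a semialgebraic family have a bounded number of connected components. A semialgebraic map is $C^1$ on an open subset of full measure of its domain.
- **(F3)** A semialgebraic function of $\varepsilon>0$ either vanishes near $0$ or is asymptotic to $a\varepsilon^q$, with $a\ne0$ and $q\in\mathbb Q$. For real algebraic coefficients, $q$ is computable.

Regular preimages of a point are isolated. Thus (F2) and the area formula show that $C^1$ maps $\chi$ from open subsets of $\mathbb R^j$ to $\mathbb R^j$, taken from a fixed semialgebraic family, satisfy

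$$\int_G|\det D\chi|\leqslant C\operatorname{vol}\chi(G) \tag{2.3}$$

for all measurable subsets $G$ of their domains.

## 3. Decomposition into uniform pieces

Assumptions A–C are in force in Sections 3–5. For $p=(\varepsilon,\xi)\in(0,1]\times\mathcal P$ put

$$W(p)=\{w\in(0,1]^d:B(\xi,w)\in\mathcal D_\varepsilon\}.$$

This set is nonempty, and with any shape it contains all smaller ones. By Assumption A, whether a shape $w$ lies in $W(p)$ is determined by the signs of finitely many polynomials

$$P_l(p,w)=\sum_\kappa g_{l\kappa}(p)\,w^\kappa .$$

Let $\mathcal G$ consist of the nonzero polynomials $g_{l\kappa}$ and the polynomials $\varepsilon$, $1-\varepsilon$, $\xi_j$, $1-\xi_j$. Call $p,p'$ *$K$-similar* if, for every $g\in\mathcal G$, the values $g(p),g(p')$ are both zero or have a ratio in $[1/K,K]$.

PROPOSITION 3.1. *For every $K\geqslant1$ there are $\theta\in(0,1]$ and $\Lambda\geqslant1$ with the following properties.*

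*(i) If $p,p'$ are $K$-similar, then $\theta W(p)\subset W(p')$.*

*(ii) If $0<t\leqslant\frac12$ and all nonzero values $|g(p)|$, $g\in\mathcal G$, are at least $t$, then $(\theta w)\vee t^\Lambda\in W(p)$ for every $w\in W(p)$.*

*Proof.* Choose a positive integer vector $\gamma$ such that the numbers $\langle\kappa,\gamma\rangle$ are distinct for the distinct exponents $\kappa$ which occur. Let $M$ exceed $K^2$ times the total number of terms. For $w\in W(p)$ and $s\geqslant0$, put $w(s)=(2^{-s\gamma_j}w_j)_j\in W(p)$.

The logarithm of the ratio of the moduli of two nonzero terms of $P_l(p,w(s))$ is affine in $s$, with slope of modulus at least one. So this ratio lies in $[1/M,M]$ only on an interval of length at most $2\log M$. Hence there is $s\leqslant C$ such that, in each $P_l(p,\cdot)\not\equiv0$, one term at $w'=w(s)$ exceeds $M$ times every other term in modulus. We have $w'\geqslant\theta w$ for a constant $\theta$.

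(i) The same terms determine the signs of the $P_l(p',w')$. Hence $w'\in W(p')$, and so $\theta w\in W(p')$.

(ii) Consider the shapes in $(0,1]^d$ at which these terms are at least $M$ times all others in modulus. They belong to $W(p)$. In the coordinates $-\log w_j$ they form a polyhedron in $\mathbb R^d_+$ containing $-\log w'$. Its matrix comes from a finite list, and its right-hand sides are $O(\log(1/t))$. By Cramer's rule, its vertices have coordinates at most $\Lambda\log(1/t)$ for a constant $\Lambda$.

Write $-\log w'$ as a convex combination $-\log w''$ of vertices plus a recession direction, which is nonnegative. Then $w''\in W(p)$ and $w''\geqslant w'\vee t^\Lambda$. □

Put $U=[0,1]^{d+1}$.

PROPOSITION 3.2. *There are finitely many maps $\varphi=(e,\psi):U\to[0,1]\times\mathcal P$, called charts, whose images cover $[0,1]\times\mathcal P$ and which satisfy:*

*(i) $\varphi$ is the restriction of a semialgebraic holomorphic map on the complex polydisc $\{|u_l|<3\}$;*

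*(ii) for every $g\in\mathcal G$, the function $g\circ\varphi$ is a monomial in $u$ times a continuous function without zeros on $U$.*

*Proof.* We apply the theorem of Hironaka (1964) to the product of the members of $\mathcal G$. It gives a nonsingular real algebraic variety of dimension $d+1$ and a proper surjective regular map from it onto $\mathbb R^{d+1}$. Near each point, in suitable regular local coordinates, the pull-back of the product is a monomial times a nonvanishing function. By unique factorization of convergent power series, the same holds for each factor.

Cover the compact preimage of $[0,1]\times\mathcal P$ by finitely many small coordinate cubes centred at such points. Split each cube into orthants and rescale. The resulting maps satisfy (i) and (ii).

On the interior of $U$, each $g\circ\varphi$ has a constant nonzero sign. So this interior is mapped either into $[0,1]\times\mathcal P$ or into its complement. Keep the maps of the first kind. Their images cover $[0,1]\times\mathcal P$ up to a null set, formed by images of faces. Being compact, they cover it entirely. □

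By (ii) we can fix $K\geqslant1$ with the following property:

> If $u_l/2\leqslant u'_l\leqslant2u_l$ for all variables occurring in the monomial of $g\circ\varphi$, then $g(\varphi(u))$ and $g(\varphi(u'))$ are both zero or have a ratio in $[1/K,K]$.

From now on $\theta$ and $\Lambda$ belong to this $K$. Let $\Sigma=[\frac12,1]^{d+1}$. For a chart and $r\in U$ define the *piece*

$$E(r)=\psi_r(\Sigma),\qquad \psi_r(\sigma)=\psi(r\sigma).$$

Zero coordinates of $r$ are allowed. All points $\varphi(r\sigma)$, $\sigma\in\Sigma$, are $K$-similar to $\varphi(r)$.

Let $V_J(r)$ be the largest modulus on $\Sigma$ of a $|J|\times|J|$ minor of the Jacobian of $\pi_J\psi_r$, with $V_\emptyset=1$. Put

$$h(r,w)=\max_J\frac{V_J(r)}{w^J}. \tag{3.1}$$

This function is semialgebraic, at least one, and nonincreasing in $w$. Also $h(r,\lambda w)\leqslant\lambda^{-d}h(r,w)$ for $0<\lambda\leqslant1$.

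PROPOSITION 3.3. *There is a constant $C$ such that the following holds for all charts and all $r\in U$.*

*(i) For every shape $w$, the piece $E(r)$ is covered by at most $Ch(r,w)$ boxes $B(\xi,w)$ with $\xi\in E(r)$.*

*(ii) There is a probability measure $\nu_r$ on $E(r)$ with $\nu_r(B(\xi,w))\leqslant C/h(r,w)$ for all $\xi$ and all $w$.*

*Proof.* (i) By (F1), choose a right inverse $\chi:\pi_JE(r)\to\Sigma$ of $\pi_J\psi_r$, semialgebraic also in $r$. Almost everywhere, the Cauchy–Binet formula gives
$$1\leqslant V_J(r)\sum_{|J'|=|J|}|\det D(\pi_{J'}\chi)|.$$
Integrating and using (2.3), we obtain

$$\operatorname{vol}\pi_JE(r)\leqslant CV_J(r). \tag{3.2}$$

Take a grid with mesh widths $w_j$. For a closed cell meeting $E(r)$, choose a face of least dimension which meets $E(r)$; it may be the cell itself. The relative boundary of this face misses $E(r)$. Its relative interior therefore contains a whole connected component of $E(r)\cap\pi_J^{-1}(z)$, where $\pi_J^{-1}(z)$ is the affine hull of the face.

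Such a component determines the face, and a face belongs to at most $2^d$ cells. By (F2), the number of cells meeting $E(r)$ is thus at most $C\sum_J n_J$. Here $n_J$ is the number of points of the projected grid in $\pi_JE(r)$, and $n_\emptyset=1$. Under a uniformly random shift of the grid, $n_J$ has mean $\operatorname{vol}(\pi_JE(r))/w^J$. By (3.2), for some shift at most $Ch(r,w)$ cells meet $E(r)$. Choose a point of $E(r)$ in each of them.

(ii) The minor with rows $J$ and columns $J'$ equals $\Gamma(r\sigma)/\sigma^{J'}$, where

$$\Gamma(u)=\det\Big(u_l\frac{\partial\psi_j}{\partial u_l}\Big)_{j\in J,\,l\in J'}=\sum_\kappa b_\kappa u^\kappa,\qquad\sum_\kappa|b_\kappa|2^{|\kappa|}<\infty .$$

We claim that for each $\eta>0$ there is $c>0$, independent of $r$, such that

$$|\Gamma(r\sigma)|\geqslant c\max_{\sigma'\in\Sigma}|\Gamma(r\sigma')| \tag{3.3}$$

outside a subset of $\Sigma$ of volume at most $\eta$.

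We may suppose that $\Gamma\not\equiv0$. By Dickson's lemma, the set $\{\kappa:b_\kappa\neq0\}$ has a finite set $\mathcal M$ of minimal elements. Put $b(r)=\max_{\kappa\in\mathcal M}|b_\kappa|r^\kappa$. Since $r\in U$, we have $r^\kappa\leqslant Cb(r)$ whenever $b_\kappa\ne0$. If $b(r)=0$, the claim is trivial.

Otherwise, the function $\sigma\mapsto\Gamma(r\sigma)/b(r)$ is bounded by $C$ on the polydisc of radius 2. One of its Taylor coefficients with index in $\mathcal M$ has modulus one. By Montel's theorem, the functions with these two properties form a compact family, which does not contain zero. If (3.3) failed for all $c>0$, a member of this family would vanish on a subset of $\Sigma$ of volume at least $\eta$. This is impossible, and the claim follows.

For each $J\neq\emptyset$ with $V_J(r)>0$, select columns $J'$ for which $V_J(r)$ is attained. By (3.3), there is a set $G\subset\Sigma$ with at least half the volume of $\Sigma$ on which each selected minor has modulus at least $cV_J(r)$. Let $\nu_r$ be the image under $\psi_r$ of the uniform distribution on $G$.

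Fix the variables outside $J'$, apply (2.3) to $\pi_J\psi_r$ as a function of the remaining variables, and integrate over the fixed ones. This gives
$$\nu_r(B(\xi,w))\leqslant Cw^J/V_J(r).$$
For $J=\emptyset$ the bound is trivial. Taking the best $J$ proves (ii). □

## 4. The rational exponent and a covering method

For $e(r)>0$ put $h^*(r)=\inf\{h(r,w):w\in W(\varphi(r))\}$. Define

$$\Psi(\varepsilon)=\max_\varphi\ \sup_{r\in U,\ e(r)\geqslant\varepsilon}\ \ \inf_{w\in W(\varphi(r))}\ \max_J\frac{V_J(r)}{w^J}. \tag{4.1}$$

For fixed $\varepsilon$, Assumptions B and C and compactness give a shape lying in $W(\varepsilon',\xi)$ for all $\varepsilon'\geqslant\varepsilon$ and $\xi\in\mathcal P$. Hence $1\leqslant\Psi(\varepsilon)<\infty$. By (F1) and (F3),

$$\Psi(\varepsilon)\sim a\,\varepsilon^{-\alpha}\quad(\varepsilon\to0),\qquad a>0,\quad\alpha\in\mathbb Q,\quad\alpha\geqslant0. \tag{4.2}$$

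THEOREM 4.1. *Let Assumptions A–C be fulfilled. With the rational number $\alpha$ from (4.2), for all sufficiently small $\varepsilon$,*

$$c\,\varepsilon^{-\alpha}L^{-d}\leqslant N(\varepsilon)\leqslant C\,\varepsilon^{-\alpha}L^{d}.$$

*If the test is described by polynomials with real algebraic coefficients, then $\alpha$ can be computed from this description.*

*Proof.* *Lower bound.* Choose a chart and $r=r(\varepsilon)$, semialgebraically in $\varepsilon$, with
$$e(r)\geqslant K\varepsilon,\qquad h^*(r)\geqslant\tfrac12\Psi(K\varepsilon).$$
By (F3), all nonzero values $|g(\varphi(r))|$ are at least $t=\varepsilon^C$. Put $\delta=t^\Lambda$.

Let $\xi=\psi(r\sigma)\in E(r)$ and $w\in W(\varepsilon,\xi)$. Since $e(r\sigma)\geqslant\varepsilon$, we have $w\in W(\varphi(r\sigma))$. The two parts of Proposition 3.1 give $\theta^2(w\vee\delta)\in W(\varphi(r))$. Hence $h(r,w\vee\delta)\geqslant\theta^{2d}h^*(r)$, and Proposition 3.3(ii) yields

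$$\nu_r(B(\xi,w\vee\delta))\leqslant C/h^*(r). \tag{4.3}$$

Now let $B=\prod_j[a_j,b_j]\subset\mathcal P$ be discarded. Divide each edge into $O(L)$ intervals, each of length at most the larger of $\delta$ and its distance from $\{a_j,b_j\}$. This is done by doubling the lengths from both ends. It divides $B$ into $O(L^d)$ cells.

Suppose that a cell contains a point $\xi\in E(r)$. Put $w_j=\operatorname{dist}(\xi_j,\{a_j,b_j\})+\eta$. For small $\eta>0$, Assumptions B and C give $w\in W(\varepsilon,\xi)$. The cell lies in $B(\xi,w\vee\delta)$, so (4.3) applies to it. Therefore $\nu_r(B)\leqslant CL^d/h^*(r)$.

The boxes of a covering may be intersected with $\mathcal P$, and their measures sum to at least one. Thus $N(\varepsilon)\geqslant cL^{-d}\Psi(K\varepsilon)$.

*Upper bound.* Fix an integer $D$ larger than the degrees of all monomials in Proposition 3.2(ii). Put $A=D\Lambda+1$ and $t_i=\varepsilon^{A^i}$ for $i=1,\dots,d+3$.

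Let $\xi\in\mathcal P$, and write $(\varepsilon/K,\xi)=\varphi(u)$. Since $u$ has $d+1$ coordinates, there is $i\leqslant d+2$ such that none of them lies in $[t_{i+1},t_i)$. Put $r_l=0$ if $u_l<t_{i+1}$. Otherwise let $r_l$ be the power of two with $r_l/2<u_l\leqslant r_l$. Replacing the small coordinates of $u$ by zero gives a point of $r\Sigma$. Since $\psi$ is Lipschitz,

$$\operatorname{dist}(\xi,E(r))\leqslant Ct_i^{A}. \tag{4.4}$$

The variables in the monomial of $e$ satisfy $u_l\geqslant c\varepsilon\geqslant t_1$, so none of them was replaced. By the choice of $K$,

$$\varepsilon/K^2\leqslant e(r\sigma)\leqslant\varepsilon\qquad(\sigma\in\Sigma). \tag{4.5}$$

Each $r_l$ has $O(L)$ possible values. For small $\varepsilon$ the monomial of $e$ is nonconstant, and (4.5) leaves $O(1)$ values for one coordinate of $r$ when the others are given. So only $O(L^d)$ triples $(\varphi,i,r)$ occur as $\xi$ ranges over $\mathcal P$.

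Fix such a triple. All nonzero values $|g(\varphi(r))|$ are at least $t_i^D$. Choose $w\in W(\varphi(r))$ with $h(r,w)\leqslant2\Psi(\varepsilon/K^2)$, and put

$$w'=\frac\theta{10}\big((\theta w)\vee t_i^{D\Lambda}\big).$$

By Proposition 3.1 and (4.5), $B(\xi',10w')\in\mathcal D_\varepsilon$ for all $\xi'\in E(r)$. By Proposition 3.3(i), at most $C\Psi(\varepsilon/K^2)$ boxes $B(\xi',w')$ with $\xi'\in E(r)$ cover $E(r)$. For small $\varepsilon$ we have $Ct_i^A\leqslant\min_jw'_j$. By (4.4), the boxes $B(\xi',2w')$ then cover all points $\xi$ which gave this triple.

Summing over the triples, we obtain a covering of $\mathcal P$ by at most $C\varepsilon^{-\alpha}L^d$ boxes

$$B(\xi',2w')\quad\text{with}\quad B(\xi',10w')\in\mathcal D_\varepsilon,\qquad\varepsilon^C\leqslant w'_j\leqslant\tfrac1{10}. \tag{4.6}$$

*Computability.* Fix the number of charts, the form of the formulas defining them, and the monomials. The assertions of Proposition 3.2, including complex differentiability, are then first-order conditions on the coefficients of these formulas. For some choice they are solvable over the reals, hence over the real algebraic numbers. Charts can therefore be found by enumeration and (F1). Then (F1) gives a description of $\Psi$, and (F3) gives $\alpha$. □

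The factor $L^d$ in the upper bound cannot be reduced in general. Discard a box if each edge is shorter than $\varepsilon$ plus its distance from $0$. Such boxes have bounded mass for the density $\prod_j(\varepsilon+\xi_j)^{-1}$ on $\mathcal P$, and geometric subdivisions show that $N(\varepsilon)$ has order exactly $L^d$.

The charts are not needed to attain the exponent. The following method borrows the idea of collecting boxes of all dyadic shapes through an uncovered point from the join algorithm of Abo Khamis et al. (2016).

**Covering method.** Start with an empty list. While some $\xi\in\mathcal P$ lies in no box of the list, choose any such point. Test all boxes $B(\xi,w)$ with $w_j\in\{1,\frac12,\dots,2^{-\lceil L^2\rceil}\}$, and add the discarded ones to the list.

COROLLARY 4.1. *Under Assumptions A–C and for small $\varepsilon$, the covering method stops after at most $C\varepsilon^{-\alpha}L^{3d}$ tests.*

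*Proof.* The chosen point $\xi$ lies in a box $B(\xi',2w')$ from (4.6). One of the tested shapes satisfies $4w'\leqslant w<8w'$, and then
$$B(\xi',2w')\subset B(\xi,w)\subset B(\xi',10w').$$
Thus each round covers a further box from (4.6) completely. A round takes $O(L^{2d})$ tests. □

For the test (2.2), the threshold need not be known. Choose $\xi$ so as to minimize the best bound $\beta(B)$ computed so far for a box containing $\xi$. As long as this minimum is at most $\mu(\varepsilon)-\varepsilon$, the choice is one allowed by the method. So the global lower bound exceeds $\mu(\varepsilon)-\varepsilon$ within the stated number of convex problems.

## 5. The smallest branch-and-bound tree

A tree must make the same cut for all points of a box, so the pieces of Section 3 cannot be treated separately. We first study trees with boundedly many levels, where a level may cut a box into any number of parallel slabs.

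For $B\subset\mathcal P$, let $T_0(\varepsilon,B)$ be $1$ if $B\in\mathcal D_\varepsilon$ and $+\infty$ otherwise. Let $B[j,\Delta]$ denote $B$ with its $j$th edge replaced by $\Delta$, and put

$$T_{n+1}(\varepsilon,B)=\min_j\ \min_{(\Delta_l)}\ \sum_lT_n(\varepsilon,B[j,\Delta_l]). \tag{5.1}$$

Here $(\Delta_l)$ runs over the finite coverings of the $j$th edge by closed subintervals. By induction, $T_n$ is nondecreasing under inclusion. Coverings can therefore be trimmed to partitions, and $T_n$ is the least number of leaves with at most $n$ levels. A fine grid shows that $T_n<\infty$ for $n\geqslant d$.

PROPOSITION 5.1. *Let $\chi(p,\Delta)\in[1,\infty]$ be a semialgebraic function of a parameter $p$ and a closed interval $\Delta\subset[0,1]$, nondecreasing under inclusion. Let $\chi^*(p,\Delta)$ be the infimum of $\sum_l\chi(p,\Delta_l)$ over the finite coverings of $\Delta$ by closed subintervals. Then there are semialgebraic functions $\tilde\chi(p,\Delta)\in[1,\infty]$ and $R(p,\Delta)\in[2,\infty)$ and a constant $C$ such that*
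$$\tilde\chi\leqslant\chi^*\leqslant C\tilde\chi\log R.$$

*Proof.* We suppress $p$. For a one-point interval take $\tilde\chi=\chi$ and $R=2$. Otherwise let $\tilde\chi(\Delta)$ be the supremum of the numbers

$$\inf_{\Delta''\subset\Delta'}\chi(\Delta'')\frac{|\Delta'|}{|\Delta''|},\qquad\inf_{t>0}\chi([z,z+t]),\qquad\inf_{t>0}\chi([z-t,z]). \tag{5.2}$$

The supremum is taken over $\Delta'$ and $z$. All intervals in (5.2) are nondegenerate subintervals of $\Delta$, and at an end point of $\Delta$ only the inward side is used.

Let $(\Delta_l)$ be a finite covering. The lengths $|\Delta_l\cap\Delta'|$ sum to at least $|\Delta'|$, so its cost is at least the first number in (5.2). Some $\Delta_l$ contains $[z,z+t]$ for small $t$, and likewise on the left. Hence $\tilde\chi\leqslant\chi^*$.

For the upper bound we may assume $\lambda=2\tilde\chi(\Delta)<\infty$. By the last two terms of (5.2) and compactness, there is $\delta\in(0,\frac12]$ such that every subinterval of length at most $\delta$ is a union of two intervals of cost at most $\lambda$. Choose $\delta$ semialgebraically, and put $R=1/\delta$.

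For $i\geqslant0$ let $\rho_i=2^{-i}|\Delta|$. Call $\Delta''\subset\Delta$ *$i$-cheap* if
$$0<|\Delta''|\leqslant\rho_i,\qquad\chi(\Delta'')\leqslant\lambda|\Delta''|/\rho_i .$$
By (5.2), every subinterval of length $\rho_i$ contains an $i$-cheap interval.

Let $Z_i$ be the set of points of $\Delta$ which are interior to no $i$-cheap interval. Its components have length at most $\rho_i$. By (F2), with $\rho_i$ regarded as a real parameter, their number is bounded. So
$$Y_i=\{z\in\Delta:\operatorname{dist}(z,Z_i)<\rho_i\}$$
is a union of at most $C$ intervals of length at most $3\rho_i$. Put $Y_{-1}=\Delta$.

The compact set $\overline{Y_{i-1}}\setminus Y_i$ is covered by the interiors of finitely many $i$-cheap intervals. In a minimal subcovering, no point lies in three interiors, and all intervals lie within distance $\rho_i$ of $Y_{i-1}$. Their total length is therefore at most $C\rho_i$, and their total cost is at most $C\lambda$.

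Do this for $i=0,1,\dots$ until $3\rho_i\leqslant\delta$. The remaining set $Y_i$ also costs at most $C\lambda$. There are $O(\log R)$ stages. □

PROPOSITION 5.2. *For each $n$ there are semialgebraic functions $\Theta_n(\varepsilon,B)\in[1,\infty]$ and $R_n(\varepsilon,B)\in[2,\infty)$ and a constant $C_n$ such that*
$$\Theta_n\leqslant T_n\leqslant C_n\Theta_n(\log R_n)^n .$$

*Proof.* Take $\Theta_0=T_0$ and $R_0=2$. For the inductive step, fix a direction $j$ and let $T^{(j)}$ be the inner minimum in (5.1). With an additional parameter $\eta\geqslant2$, define

$$\chi_\eta(\Delta)=\inf\{\Theta_n(\varepsilon,B[j,\Delta']):\ \Delta\subset\Delta'\subset[0,1],\ R_n(\varepsilon,B[j,\Delta'])\leqslant\eta\}.$$

Proposition 5.1 applies with the parameter $(\varepsilon,B,\eta)$. Denote the resulting functions, evaluated on the $j$th edge of $B$, by $\chi_\eta^*$, $\tilde\chi_\eta$ and $R_\eta$.

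Monotonicity of $T_n$ gives $T_n(\varepsilon,B[j,\Delta])\leqslant C_n\chi_\eta(\Delta)(\log\eta)^n$. Conversely, $\chi_\eta(\Delta)\leqslant T_n(\varepsilon,B[j,\Delta])$ holds for any finitely many intervals once $\eta$ is large enough. Hence, for every $\eta$,

$$\inf_{\eta'}\tilde\chi_{\eta'}\leqslant T^{(j)}\leqslant C_n\chi^*_\eta(\log\eta)^n\leqslant C\,\tilde\chi_\eta\,(\log R_\eta)(\log\eta)^n .$$

Let $\Theta_{n+1}$ be the infimum of $\tilde\chi_\eta$ over $j$ and $\eta$. Choose $(j,\eta)$ semialgebraically with $\tilde\chi_\eta\leqslant2\Theta_{n+1}$, and put $R_{n+1}=\max\{R_\eta,\eta\}$. □

Next we show that bounding the number of levels costs little.

PROPOSITION 5.3. *For every integer $M\geqslant1$,*
$$T(\varepsilon)\leqslant T_{dM}(\varepsilon,\mathcal P)\leqslant(4M)^d\,T(\varepsilon)^{1+d/M}.$$

*Proof.* The first inequality is clear, and so is the second if $T(\varepsilon)=1$. Otherwise take a tree with $T=T(\varepsilon)$ leaves, and put $b=\lceil T^{1/M}\rceil$. The cuts divide each axis into at most $T$ intervals. Refine these to exactly $b^M$ intervals. Group them consecutively into *blocks* of $1,b,\dots,b^M$ intervals, so that every block of more than one interval has $b$ children.

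We simulate the tree with products of blocks, starting with $\mathcal P$ at the root. If the current box lies on one side of the cut at its node, pass it to the corresponding child node. Otherwise split its edge in the direction of the cut into its $b$ children, and continue with each new box at the same node. Along any branch, each edge is split at most $M$ times. So at most $dM$ levels are used.

Consider a final box, which lies in a leaf $B$. Each of its edges is either $[0,1]$ or the child of a block whose interior contains a cut made at an ancestor of $B$. Such a block is not contained in the corresponding edge of $B$. Thus each edge of the final box is a maximal block in the corresponding edge of $B$.

An interval contains at most $2bM$ maximal blocks. Hence there are at most $T(2bM)^d$ final boxes, and $b\leqslant2T^{1/M}$. □

THEOREM 5.1. *Let Assumptions A–C be fulfilled. Then the limit*
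$$\alpha_T=\lim_{\varepsilon\to0}\frac{\log T(\varepsilon)}{\log(1/\varepsilon)}$$
*exists, and $\alpha\leqslant\alpha_T\leqslant d\alpha$. If the test is described by polynomials with real algebraic coefficients, then $\alpha_T$ can be computed to any prescribed precision.*

*Proof.* Let $n\geqslant d$. By (F3), $\Theta_n(\varepsilon,\mathcal P)$ has order $\varepsilon^{-\alpha_n}$ with $\alpha_n$ rational, and $\log R_n(\varepsilon,\mathcal P)=O(L)$. Thus $T_n(\varepsilon,\mathcal P)=\varepsilon^{-\alpha_n+o(1)}$, and $\alpha_n\leqslant\alpha_d$.

By Proposition 5.3, the lower and upper limits of $(\log T(\varepsilon))/L$ both lie in

$$\Big[\frac{\alpha_{dM}}{1+d/M},\ \alpha_{dM}\Big].$$

This interval has length at most $d\alpha_d/M$, and $M$ is arbitrary. So the limit exists. The inequalities follow from (2.1). The functions $\Theta_n$ were constructed by the operations in (F1), so each $\alpha_n$ is computable. □

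## 6. Exponents of generalized semi-infinite problems

We return to Problem (1.2) and the test (2.2). Our examples use the max-functions

$$\max\Big\{\sum_{s\in S}x_sz_s:\ z_s\leqslant-x_s\ (s\in S)\Big\}=-\sum_{s\in S}x_s^2\qquad(x\geqslant0). \tag{6.1}$$

Their reduction gives the term $\sum_sy_sv_s$ and the convex constraints $y_s=x_s$, $v_s\geqslant-x_s$.

Suppose that a rectangle contains $(a,-a)$ and $(b,-b)$, and let $x\in[a,b]$. By convexity, the value of the envelope at $(x,-x)$ is at most

$$-x^2-(x-a)(b-x). \tag{6.2}$$

THEOREM 6.1. *For each $k\geqslant1$, the exponents $\alpha$ of the semialgebraic problems (1.2) with $k$ multipliers are exactly the rational numbers in $[0,k/2]$. Each of them occurs for the reduction of a problem (1.1).*

*Proof.* We first show that $\alpha\leqslant k/2$. Put $\tau_0=\mu(\varepsilon)-\varepsilon$ and $\tau_i=0$ for $i\in I$. Then $\max_i(F_i-\tau_i)\geqslant\varepsilon$ on $\Omega$, where the maximum includes $i=0$.

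Given $\zeta\in\mathbb R^k$, replace each $y_sv_s$ in this maximum by its convex majorant
$$q_s=y_sv_s+\tfrac14(y_s-v_s-\zeta_s)^2.$$
Let $\omega^*$ minimize the resulting function on $\Omega$, and let $l_s$ be the linearization of $q_s$ at $\omega^*$. Replacing the $q_s$ by the $l_s$ preserves convexity and changes the function by $O(\|\omega-\omega^*\|^2)$. So $\omega^*$ remains a minimizer, and

$$\max_i\Big(f_i+\sum_{s\in S_i}l_s-\tau_i\Big)\geqslant\varepsilon\quad\text{on }\Omega. \tag{6.3}$$

Define $\hat y,\hat v$ by $\hat y+\hat v=y^*+v^*$ and $\hat y-\hat v=\zeta$. A direct calculation gives
$$y_sv_s-l_s=(y_s-\hat y_s)(v_s-\hat v_s).$$

Let $\rho^2=\varepsilon/(2k)$. The strip $|y_s-v_s-\zeta_s|\leqslant\rho$ is covered by three sets: the two quadrants at $(\hat y_s,\hat v_s)$ where this product is nonnegative, and the square of half-width $\rho$ centred there. On each of them, $l_s-\rho^2$ is an affine minorant of $y_sv_s$, and hence lies below the envelope. By (6.3), the $3^k$ products of these sets, intersected with $\mathcal P$, are empty or discarded. Since $O(\rho^{-k})$ vectors $\zeta$ suffice to cover $\mathcal P$, we get $N(\varepsilon)\leqslant C\varepsilon^{-k/2}$.

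Conversely, let $p\geqslant2$ be rational. Take $\mathcal X=[0,1]^k$, $I=\emptyset$, $c_0(x)=\sum_s(x_s^2+x_s^p)$, and $m_0$ from (6.1). Let $\mathcal P=([0,1]\times[-1,0])^k$. Then $\mu(\varepsilon)=0$.

For a discarded box $B$, the points $x\in[0,\varepsilon^{1/p}]^k$ with $(x,-x)\in B$ form a box, if there are any. Let its edge lengths be $\lambda_s$. Applying (6.2) at its centre gives $k\varepsilon-\frac14\sum_s\lambda_s^2>-\varepsilon$. So $\lambda_s\leqslant C\sqrt\varepsilon$, and comparison of volumes yields
$$N(\varepsilon)\geqslant c\,\varepsilon^{-k(1/2-1/p)}.$$

For the upper bound, divide $[0,1]$ into successive intervals $[a,b]$ with $b=\min\{1,\,a+(a^p+\varepsilon/k)^{1/2}\}$. There are $O(\varepsilon^{1/p-1/2})$ left end points in $[0,\varepsilon^{1/p}]$, and the same bound holds in each $[t,2t]$ with $t\geqslant\varepsilon^{1/p}$. So there are $O(L\varepsilon^{1/p-1/2})$ intervals.

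For each interval use the rectangles $[a,b]\times[-b,0]$ and $[a,b]\times[-1,-b]$. On the first, the minorant $av_s-by_s+ab$ shows that the envelope is at least (6.2) at points of $\Omega$. The second meets $\{v_s\geqslant-y_s\}$ only in a vertex, where the envelope is exact. Since
$$x^p-(x-a)(b-x)\geqslant-\varepsilon/(4k)\qquad(x\in[a,b]),$$
all products of these rectangles are discarded.

Hence $\alpha=k(\frac12-\frac1p)$. Omitting the terms $x_s^p$ gives $\alpha=k/2$ in the same way. □

Finally, we show that the covering method can be better than every tree by an arbitrarily large power of $1/\varepsilon$. The construction is a continuous version of Tseitin's formulas on expander graphs (cf. Urquhart, 1987), and we adapt the standard adversary argument for these formulas.

THEOREM 6.2. *There is an absolute constant $D$ such that, for infinitely many $k$, some problem (1.1) with rational quadratic data and $k$ multipliers has*
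$$\alpha\leqslant2D,\qquad\alpha_T\geqslant k/D.$$

*Proof.* There are arbitrarily large regular graphs of fixed degree with edge expansion bounded away from zero (Hoory et al., 2006). Replace each edge by a fixed, sufficiently large number of pairs of opposite arcs. We obtain a connected directed graph without loops, with $n$ vertices, $D$ arcs at each vertex and $k=Dn/2$ arcs in all. Every set of between $n/3$ and $2n/3$ vertices is joined to its complement by at least $2n$ arcs.

Minimize $x_0\in[-2,2]$, with a variable $x_s\in[1,2]$ for each arc, subject to

$$\sum_{s\text{ leaves }i}x_s^2-x_0+m_i(x)\leqslant0\qquad\text{for all vertices }i.$$

Here $m_i$ is given by (6.1), with $S$ the set of arcs entering $i$. Let $\mathcal P=([1,2]\times[-2,-1])^k$.

Put $t_s=x_s^2$, and let $\operatorname{div}t(i)$ be the outflow minus the inflow at $i$. On $\Omega$ we have $F_i\geqslant\operatorname{div}t(i)-x_0$, with equality when $v_s=-x_s$ for all $s$. The divergences sum to zero, and they vanish for constant $t$. Hence $\mu(\varepsilon)=-\varepsilon$, and a box is discarded precisely when $\beta>-2\varepsilon$.

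*Coverings.* For every $(y,v)\in\mathcal P$ there is a vertex $i$ at which $(y_s^2)_s$ has nonnegative divergence. Restrict the $2D$ coordinates of the arcs at $i$ to a cell, containing the given point, of a fixed grid of mesh $c\varepsilon$. Leave the other coordinates unrestricted. For small $c$, the $i$th relaxed constraint implies $x_0\geqslant-\varepsilon$ on this box. So $N(\varepsilon)\leqslant C\varepsilon^{-2D}$.

*Trees.* Fix a tree with discarded leaves. For a node $B$, let $\Delta_s(B)$ be the interval of numbers $z\in[1,4]$ for which $(\sqrt z,-\sqrt z)$ lies in the $s$th rectangle of $B$. A cut affects only one of these intervals, and the intervals of the two children cover it.

Let $\mathcal Z=\{t\in[2,3]^k:\operatorname{div}t=0\}$, and fix $t\in\mathcal Z$. Put $\rho=C_0\sqrt\varepsilon$, with $C_0$ large. Call an arc $s$ *free* at $B$ if $\Delta_s(B)\supset[t_s-\rho,t_s+\rho]$, and *fixed* otherwise. For small $\varepsilon$, all arcs are free at the root. Paths and components below ignore the directions of arcs.

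We descend the tree, maintaining a vertex $i_0$ and a vector $t'$ such that

$$t'_s\in\Delta_s(B)\ \text{ for all } s,\qquad\|t'-t\|=O(\varepsilon),\qquad\operatorname{div}t'(i)=-2\varepsilon\ \ (i\ne i_0). \tag{6.4}$$

At the root, $t'$ is obtained from $t$ by sending $2\varepsilon$ from $i_0$ to each other vertex. We may move $i_0$ within its component of the graph of free arcs by sending $2n\varepsilon$ along a free path. Since $\varepsilon=o(\rho)$, any $k+1$ such moves preserve (6.4).

Consider a cut affecting the arc $s$.

- If $s$ is free in a child, go to that child.
- If $s$ is already fixed, go to a child whose interval contains $t'_s$.
- Otherwise $s$ is about to become fixed. Deleting it divides the component of $i_0$ into at most two parts. First move $i_0$ into a largest part, and then go to a child whose interval contains $t'_s$.

The last case occurs at most $k$ times.

At the leaf reached, the component of $i_0$ is a single vertex. Otherwise we could move $i_0$ to the head of a free arc. Take $x_s=y_s=-v_s=\sqrt{t'_s}$ and $x_0=-2\varepsilon$. Then $F_i=0$ for $i\ne i_0$, and $F_{i_0}=2n\varepsilon$. By (6.2), the envelope for the free arc lowers $F_{i_0}$ by at least $c\rho^2$, which exceeds $2n\varepsilon$ for large $C_0$. So the leaf would not be discarded.

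The component of $i_0$ starts with $n$ vertices and loses at most half of them at each step. At some time it therefore has between $n/3$ and $2n/3$ vertices. All arcs joining it to its complement are then fixed, and they remain fixed. Thus at least $2n$ arcs are fixed at the leaf $B$. For each of them, $\Delta_s(B)$ contains $t'_s$ but not all of $[t_s-\rho,t_s+\rho]$. Hence $t_s$ lies within $\rho$ of an end point of $\Delta_s(B)$.

The polytope $\mathcal Z$ has nonempty interior in the space $\{\operatorname{div}t=0\}$, which has codimension $n-1$. Among any $2n$ coordinates, at least $n$ are linearly independent on this space. So the vectors $t$ leading to a given leaf lie in a subset of $\mathcal Z$ of relative volume $O(\rho^n)$. It follows that
$$T(\varepsilon)\geqslant c\,\varepsilon^{-n/2}=c\,\varepsilon^{-k/D}.$$
□

The proof of Theorem 5.1 represents $\alpha_T$ as the limit of the nonincreasing sequence of rational numbers $\alpha_n$. Whether this limit is always rational remains open.
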